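# A Sharp Dimension-Free Leakage Bound for ℓ∞ Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ℓ∞ criterion for separating bounded sources minimizes the peak output of a unitary separator. This peak is proportional to the largest absolute row sum of the overall mapping. We ask what it implies about the absolute column sums, which measure how far each source has leaked across the outputs. Suppose that the mixture is noiseless and exactly whitened, that the sources have a common peak, and that the ensemble cost is $t$ times its minimum. We prove that for $t<2$ every column sum is at most $1/(2-t)$, whatever the number of sources. Geometrically, if a rotated copy of a centered cube fits in that cube scaled by $1+\epsilon$, with $\epsilon<1$, then it contains the cube scaled by $1-\epsilon$. This is the best dimension-free bound for every $t<2$, and no such bound exists for $t\ge2$. Diagonal dominance gives a weaker bound, and only for $t<\sqrt2$. We also determine exactly which pairs of numbers occur as the induced ∞-norm and 1-norm of a unitary matrix.**

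***Index Terms*—Blind source separation, bounded sources, diagonal dominance, induced matrix norm, norm-controlled inversion, paraunitary systems, unitary matrices.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathbf A^T,\ \mathbf A^H$ | Transpose and conjugate transpose. |
| $\lVert\mathbf A\rVert_\infty$ | Largest row sum $\max_k\sum_l\lvert A_{kl}\rvert$. |
| $\lVert\mathbf A\rVert_1$ | Largest column sum $\max_l\sum_k\lvert A_{kl}\rvert$. |
| $\mathbf e_l$ | Standard basis vector. |
| $\Re,\ \Im$ | Real and imaginary parts. |
| $x^+,\ x^-$ | $\max(x,0)$ and $\max(-x,0)$. |

Row and column sums are always sums of absolute values.

## I. INTRODUCTION

Blind source separation (BSS) criteria are evaluated at the outputs of a separator, although their purpose is to recover the sources. In Erdogan's method for bounded sources [1], the observations are whitened, and a unitary separator is chosen to minimize the largest output peak. The proof of Theorem 1 in [1] identifies this cost with an induced ∞-norm of the overall mapping and deduces that the global minimizers are perfect separators.

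An adaptive algorithm generally stops short of the minimum, so one would like to know what a larger cost still guarantees. For an individual output the answer is immediate: a row of unit length and row sum at most $t$ has an entry of magnitude at least $1/t$. An individual source, however, corresponds to a column, and the cost does not measure columns. This leads to the question studied here.

*If every output peak is within a factor $t$ of the optimum, how widely can one source be spread over the outputs?*

We measure the spread by the column sum, which we call the *leakage* of the source. With $p$ real sources it lies between $1$ and $\sqrt p$. For a unitary matrix, the largest column sum is also the ∞-norm of the inverse. The closest earlier results known to us fall into three groups.

1) *Diagonal dominance:* The bound of Ahlberg and Nilson [2] and Varah [3] gives a leakage of at most $1/\sqrt{2-t^2}$ for $t<\sqrt2$ (Section II-B).

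2) *Norm-controlled inversion:* Tessera [4] showed that an infinite matrix with bounded row and column sums can be invertible on $\ell_2$ without being invertible on $\ell_\infty$. The thresholds $\sqrt2$ and $2$, in our normalization, also appear in Nikolski's study of inversion in convolution algebras [5]; see [6] for recent work. In those algebras a unitary element and its inverse have the same norm, so our question does not arise.

3) *Structure of orthogonal matrices:* The entrywise 1-norm on the orthogonal group is studied in [7]. The sparsity of orthogonal matrices with a full column, and its connection with the Haar wavelet, is studied in [8]. The classical Haar matrix has row sums below $1+\sqrt2$ and a column sum equal to $\sqrt p$.

We show that a dimension-free bound exists exactly when $t<2$, and that the best such bound is $1/(2-t)$. In terms of peak power, the guarantee extends from 3 dB above the optimum to 6 dB, and no further. The proof rests on two facts.

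1) A row of a unitary matrix can be deleted, together with the column of one of its large entries, so that unitarity is preserved and the other row sums do not increase. The deletion formula is classical, both as a Householder deflation [9] and as a feedback connection [10].

2) The row and column can be chosen so that a weighted leakage does not decrease, as long as it is at least one. This choice is the main step.

Section II describes the setup. Section III states the bound, which is proved in Appendix I. Section IV establishes its sharpness, with the construction verified in Appendix II. Examples are given in Section V, and Section VI concludes.

## II. NOTATION AND PRELIMINARIES

### A. Blind Source Separation Setup

We adopt the assumptions of [1].

1) There are $p$ independent sources with zero mean and unit variance. Each real source has extreme values $\pm M$. For complex sources, the closed convex hull of each source's range is the square with corners $\pm M\pm jM$.

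2) The mixture is instantaneous, noiseless and exactly whitened, and the separator is unitary. Hence the outputs are $\mathbf z=\mathbf G\mathbf s$, where the $p\times p$ overall mapping $\mathbf G$ is unitary. In the real case it is real orthogonal.

3) The cost is $J=\sup\|\Re\,\mathbf z\|_\infty$, with the supremum taken over the source ensemble.

Put $\tilde{\mathbf G}=\mathbf G$ in the real case, and

$$
\tilde{\mathbf G}=\begin{bmatrix}\Re\,\mathbf G&-\Im\,\mathbf G\\ \Im\,\mathbf G&\Re\,\mathbf G\end{bmatrix}
$$

in the complex case. This is a real orthogonal matrix of size $n=p$ or $n=2p$. By [1, Appendix I], $J=M\|\tilde{\mathbf G}\|_\infty$, and the minimum of $J$ is $M$. Define the normalized cost and the largest leakage by

$$
t=\frac JM=\|\tilde{\mathbf G}\|_\infty,\qquad L=\|\tilde{\mathbf G}\|_1=\|\tilde{\mathbf G}^{-1}\|_\infty. \tag{1}
$$

Both quantities have a geometric meaning. In real coordinates, the closed convex hull of the outputs is the rotated cube $\tilde{\mathbf G}[-M,M]^n$. The smallest centered, axis-aligned cube containing it has half-side $tM$. The largest one contained in it has half-side $M/L$.

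### B. The Diagonal Dominance Bound

Let $\mathbf U$ be unitary with $\|\mathbf U\|_\infty\le t<\sqrt2$. In any row, let $a$ be the largest magnitude and $b$ the sum of the others. Then $a\ge1/t>1/\sqrt2$, so $a>b$, and the largest entries of different rows lie in different columns. Moreover,

$$
(a-b)^2=2(a^2+b^2)-(a+b)^2\ge2-t^2.
$$

The theorem of [2], [3] states that $\|\mathbf A^{-1}\|_\infty\le1/\delta$ if each diagonal magnitude of $\mathbf A$ exceeds the sum of the other magnitudes in its row by at least $\delta>0$. After a permutation it gives

$$
\|\mathbf U\|_1\le\frac1{\sqrt{2-t^2}}. \tag{2}
$$

This argument fails at $t=\sqrt2$, already for a plane rotation by $\pi/4$.

## III. THE LEAKAGE BOUND

The main result weights each entry of a column by the amount by which its row sum falls short of two.

**Theorem 1:** *Let $\mathbf U$ be a real or complex unitary matrix whose row sums $N_k=\sum_l|U_{kl}|$ are all at most $2$. Then, for every column $l$,*

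$$
\sum_k(2-N_k)\,|U_{kl}|\le1. \tag{3}
$$

*Equality holds if and only if that column has exactly one nonzero entry. In particular, if $\|\mathbf U\|_\infty<2$, then*

$$
\|\mathbf U^{-1}\|_\infty=\|\mathbf U\|_1\le\frac1{2-\|\mathbf U\|_\infty}. \tag{4}
$$

The proof is in Appendix I. Since $(2-t)^2-(2-t^2)=2(t-1)^2$, the bound (4) strictly improves (2) throughout $1<t<\sqrt2$.

**Corollary 1:** *In the setup of Section II-A, suppose that $t<2$. The following hold for any number of sources.*

1) *The leakage satisfies $L\le1/(2-t)$.*
2) *The closed convex hull of the outputs contains the centered, axis-aligned cube of half-side $2M-J$.*
3) *Every source appears in some output with a gain of magnitude at least $2-t$. The fraction of its power outside its $r$ strongest outputs is at most $1/\bigl(4r(2-t)^2\bigr)$.*

*Proof:* Parts 1) and 2) follow from (1) and (4), applied to $\tilde{\mathbf G}$. For part 3), let $x_1\ge x_2\ge\cdots$ be the magnitudes in a column of $\mathbf G$. Their sum is at most $L$ and their squares sum to one. Therefore $x_1\ge1/L$, and

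$$
\sum_{k>r}x_k^2\le x_r(L-rx_r)\le \frac{L^2}{4r}.\qquad\blacksquare
$$

The complex case of Theorem 1 also covers other constellations. If the convex hull of each source's range contains the disc of radius $M$ centered at zero, then $J\ge M\|\mathbf G\|_\infty$, so (4) applies to $\mathbf G$ whenever $J<2M$.

Because the bound does not depend on the size of the matrix, it extends to lossless systems with memory.

**Corollary 2:** *Suppose that $\mathbf G(\omega)=\sum_{\nu\in\mathbb Z}\mathbf G_\nu e^{-j\nu\omega}$ is a $p\times p$ unitary matrix for every $\omega$, and that $\sum_{l,\nu}|(\mathbf G_\nu)_{kl}|\le t<2$ for every $k$. Then $\sum_{k,\nu}|(\mathbf G_\nu)_{kl}|\le1/(2-t)$ for every $l$.*

*Proof:* Form the block circulant matrix with $T\times T$ blocks by adding the taps in each residue class modulo $T$. The discrete Fourier transform turns it into the direct sum of the matrices $\mathbf G(2\pi h/T)$, $0\le h<T$, so it is unitary. Its row sums are at most $t$. By absolute summability, its column sums converge to the stated sums as $T\to\infty$. Now apply (4). ∎

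## IV. SHARPNESS OF THE BOUND

All matrices constructed in this section are real orthogonal. They can therefore serve as overall mappings for either real or complex sources, with the same values of $t$ and $L$.

### A. A Tree of Small Rotations

The construction lets one source leak slightly into $d$ outputs, lets each of those outputs leak into $d$ new ones, and continues for $r$ generations.

**Lemma 1:** *Fix $t>1$ and integers $d\ge2$, $r\ge0$. For $0\le\alpha\le(t-1)/(d+t)$, put $\gamma=\sqrt{1-\alpha^2}$ and $\rho=d\alpha\gamma^d$. There is a continuous family of orthogonal matrices $\mathbf V(\alpha)$ of size $1+d+\cdots+d^r$, with $\mathbf V(0)=\mathbf I$, such that*

$$
\|\mathbf V(\alpha)\|_\infty\le t,\qquad \|\mathbf V(\alpha)\|_1\ge\gamma^d\,(1+\rho+\cdots+\rho^r). \tag{5}
$$

The proof is in Appendix II. Take the largest allowed $\alpha$. Since $\gamma^d\ge1-d\alpha^2/2$, we have

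$$
\gamma^d\to1\quad\text{and}\quad\rho\to t-1\qquad\text{as }d\to\infty. \tag{6}
$$

Thus the lower bound in (5) approaches a partial sum of the geometric series with ratio $t-1$. For $t<2$, the sum of that series is the bound in (4).

### B. The Attainable Pairs of Norms

The next theorem shows that, when the size is unrestricted, (4) and its transpose are essentially the only relations between the two norms.

**Theorem 2:** *There is a unitary matrix $\mathbf U$, of some size, with $\|\mathbf U\|_\infty=t$ and $\|\mathbf U\|_1=u$ if and only if either $t=u=1$ or*

$$
t>1,\qquad u>1,\qquad t+\frac1u>2,\qquad u+\frac1t>2. \tag{7}
$$

*Each such pair is attained by a real orthogonal matrix.*

*Proof:* Both norms are at least one. Each equals one exactly when $\mathbf U$ has a single nonzero entry in every row and column. So suppose that $t,u>1$. The inequality $t+1/u>2$ is trivial for $t\ge2$. For $t<2$, a column with sum $u$ has at least two nonzero entries, and the strict form of (3) gives $(2-t)u<1$. The last inequality in (7) follows by considering $\mathbf U^H$.

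Conversely, assume (7). By transposition we may assume $t\le u$. Since $(2-t)u<1$, some partial sum of $\sum_{h\ge0}(t-1)^h$ exceeds $u$. By (5) and (6), a matrix of Lemma 1 has 1-norm greater than $u$. Decreasing $\alpha$ continuously gives a matrix $\mathbf V$ with $\|\mathbf V\|_1=u$ and $\|\mathbf V\|_\infty\le t$.

Next choose a positive integer $h$ and $\phi\in[0,\pi/4]$ with $(\cos\phi+\sin\phi)^h=t$. The $h$-fold Kronecker power $\mathbf W$ of

$$
\begin{bmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{bmatrix}
$$

is orthogonal, and both of its norms equal $t$. The direct sum of $\mathbf V$ and $\mathbf W$ has the required norms. ∎

### C. Dependence on the Number of Sources

Let $\Lambda_p(t)$ be the largest value of $\|\mathbf G\|_1$ over real orthogonal $p\times p$ matrices with $\|\mathbf G\|_\infty\le t$. It is nondecreasing in $p$, since a matrix can be padded with an identity block.

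**Theorem 3:** *For fixed $t$ and $p\to\infty$, the following hold.*

1) *If $1\le t<2$, then $\Lambda_p(t)\to1/(2-t)$.*
2) *If $t=2$, then $\Lambda_p(t)\ge(1-o(1))\ln p/\ln\ln p$.*
3) *If $t>2$, then $\Lambda_p(t)\ge Cp^{\eta}$ for some $C,\eta>0$ depending only on $t$.*

*Proof:* Part 1) follows from Theorem 2. For the other parts, use Lemma 1 with the largest allowed $\alpha$ and with $r+1=\lfloor\ln p/\ln d\rfloor$. The size of the matrix is then at most $d^{r+1}\le p$.

For $t=2$, take $d=\lceil\ln p\rceil$. Here $\alpha=1/(d+2)$, so $\gamma^d\ge1-1/(2d)$ and $\rho\ge1-3/d$. For large $p$, (5) gives

$$
\Lambda_p(2)\ge(r+1)(1-3/d)^{r+1}.
$$

Since $(r+1)/d\to0$, part 2) follows.

For $t>2$, (6) allows us to fix $d$ with $\rho>1$. Then

$$
\Lambda_p(t)\ge\gamma^d\rho^r\ge\gamma^d\rho^{-2}\,p^{\ln\rho/\ln d}.\qquad\blacksquare
$$

## V. EXAMPLES

As a first example, suppose that the cost is 40% above its minimum, so that $t=1.4$. Diagonal dominance bounds the leakage by $5$. Theorem 1 gives $5/3$, and Theorem 3 shows that no smaller constant works for all $p$.

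As a second example, let the columns of $\mathbf G$ be the Haar basis of dimension $p=2^r$, including the constant vector. Every row sum equals

$$
2^{-r/2}+\sum_{h=1}^r2^{-h/2}=1+\sqrt2-\sqrt{2/p},
$$

while the constant column has sum $\sqrt p$. Thus a cost below $(1+\sqrt2)M$ is compatible with one source being divided equally among arbitrarily many outputs. By Corollary 1, this cannot happen at a fixed cost below $2M$.

The last example shows why an argument beyond $t=\sqrt2$ must use orthogonality. Consider the $p\times p$ matrix whose first column is constant and equal to $1/\sqrt p$. Its other nonzero entries are $\sqrt{(l-1)/p}$ in position $(l,l)$ and $\sqrt{(p-l+1)/p}$ in position $(l-1,l)$, for $2\le l\le p$. All its rows and columns have unit length, and its row sums are at most $\sqrt2+1/\sqrt p$. Nevertheless, its first column has sum $\sqrt p$.

## VI. CONCLUSION

The ℓ∞ cost measures only the rows of the overall mapping, but it controls the columns uniformly in the dimension whenever it is a fixed factor $t<2$ above its minimum. We found the best bound in this range and showed that the range cannot be extended.

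The guarantee concerns the ensemble cost under exact whitening. A peak observed in a finite window may underestimate that cost. For $t\ge2$, Theorem 3 gives only lower bounds on the growth of $\Lambda_p(t)$, and we do not claim that they are sharp. We also do not know whether the bound $\|\mathbf A^{-1}\|_\infty\le1/(2-\|\mathbf A\|_\infty)$ holds for all square matrices with $\|\mathbf A\|_\infty<2$ and smallest singular value at least one. Such an extension would cover imperfect whitening.

## APPENDIX I
## PROOF OF THEOREM 1

It suffices to treat the first column. Call a unitary matrix *admissible* if all its row sums are at most two, and put

$$
F(\mathbf U)=\sum_k\sigma_k|U_{k1}|,\qquad \sigma_k=2-N_k\ge0.
$$

If the first column has a single nonzero entry, that entry has magnitude one and is alone in its row, so $F(\mathbf U)=1$.

Call $\mathbf U$ a *counterexample* if it is admissible, $F(\mathbf U)\ge1$, and its first column has at least two nonzero entries. We assume that $\mathbf U$ is a counterexample of the smallest size $n$, and construct one of size $n-1$.

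### A. Choice of the Row

Multiplying rows by unimodular constants, we may assume $v_k:=U_{k1}\ge0$ for all $k$. Among the rows with $\sigma_k>0$, choose a row $i$ that minimizes $v_k/\sigma_k$. Write $v=v_i$, $N=N_i$ and $\sigma=2-N$. Then $1\le N<2$, and

$$
v\,\sigma_k\le\sigma\,v_k\qquad\text{for all }k. \tag{8}
$$

Multiplying (8) by $v_k$ and summing gives $v\le vF(\mathbf U)\le\sigma$. Hence $Nv\le N(2-N)\le1$. Equality throughout would force $v=1$, which is excluded. Therefore

$$
Nv<1. \tag{9}
$$

Multiplying the other columns by unimodular constants, we may also assume $a_l:=U_{il}\ge0$ for all $l$. Thus $a_1=v$, $\sum_la_l=N$ and $\sum_la_l^2=1$. Define

$$
B=\{m\ne1:\ a_m\ge N/4\}.
$$

The largest $a_l$ is at least $1/N$, which exceeds $N/4$. By (9) it is not $a_1$, so its index belongs to $B$. Since the $a_l$ sum to $N$, it follows that $1\le|B|\le3$.

### B. Deleting the Row and One Column

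For $m\in B$, define a matrix $\mathbf U^{(m)}$ of size $n-1$ by

$$
U^{(m)}_{kl}=U_{kl}-b_ka_l,\qquad b_k=\frac{U_{km}}{1+a_m}\qquad(k\ne i,\ l\ne m).
$$

To see that it is unitary, let $\mathbf h=(a_1,\dots,a_n)^T+\mathbf e_m$, and multiply $\mathbf U$ on the right by the reflection $\mathbf I-\mathbf h\mathbf h^T/(1+a_m)$. Row $i$ becomes $-\mathbf e_m^T$. Every other row $k$ has $b_k\mathbf h^T$ subtracted from it, which cancels its $m$th entry. The remaining block is $\mathbf U^{(m)}$.

By the triangle inequality, the new row sums satisfy

$$
N_k^{(m)}\le N_k-|U_{km}|+|b_k|(N-a_m)=N_k-\kappa_m|b_k|, \tag{10}
$$

where $\kappa_m=1+2a_m-N$. Since $a_m\ge N/4$,

$$
2\kappa_m\ge\sigma>0. \tag{11}
$$

Thus $\mathbf U^{(m)}$ is admissible. Its first column has entries $w_k=v_k-vb_k$.

If $v=0$, then $w_k=v_k$ and $F(\mathbf U^{(m)})\ge F(\mathbf U)$, so $\mathbf U^{(m)}$ is a smaller counterexample. From now on, assume $v>0$. It is enough to find $m\in B$ with $F(\mathbf U^{(m)})>F(\mathbf U)$, since an admissible matrix with $F>1$ is a counterexample.

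### C. The Change in $F$

Orthonormality of columns $1$ and $m$ of $\mathbf U$ gives

$$
\sum_{k\ne i}\bar b_kw_k=-\frac{a_mv}{1+a_m}-\frac{v(1-a_m^2)}{(1+a_m)^2}=-\frac v{1+a_m}. \tag{12}
$$

By (10), $F(\mathbf U^{(m)})\ge\sum_{k\ne i}(\sigma_k+\kappa_m|b_k|)\,|w_k|$. Using (12) and the identity $\kappa_m-\sigma(1+a_m)=Na_m-1$, we obtain

$$
F(\mathbf U^{(m)})-F(\mathbf U)\ge\frac{v(Na_m-1)}{1+a_m}+\sum_{k\ne i}E_k, \tag{13}
$$

where

$$
E_k=\sigma_k(|w_k|-v_k)+\kappa_m\bigl(|b_k||w_k|+\Re(\bar b_kw_k)\bigr).
$$

Put $\beta_{km}=\Re\,U_{km}/(1+a_m)$, so that $\Re\,b_k=\beta_{km}$ and $\Re\,w_k=v_k-v\beta_{km}$. For complex numbers $b$ and $w$, the Cauchy–Schwarz inequality gives $|b||w|\ge|\Re b\,\Re w|+|\Im b\,\Im w|$. Hence

$$
|b||w|+\Re(\bar bw)\ge2(\Re b\,\Re w)^+.
$$

Together with $|w_k|\ge\Re\,w_k$ and (11), this yields

$$
E_k\ge-v\sigma_k\beta_{km}+\sigma\bigl[\beta_{km}(v_k-v\beta_{km})\bigr]^+. \tag{14}
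$$

We now introduce weights that do not depend on the choice of $m$:

$$
\tau_k=\min\Bigl\{\sigma_k,\ \sigma\sum_{m'\in B}\beta_{km'}^+\Bigr\}\ge0\qquad(k\ne i).
$$

We claim that, for every $m\in B$,

$$
E_k\ge-v\tau_k\beta_{km}. \tag{15}
$$

If $\tau_k=\sigma_k$ or $\beta_{km}\le0$, the first term of (14) already proves (15). Otherwise $\beta_{km}>0$ and $\tau_k\ge\sigma\beta_{km}$. In that case (14) and (8) give

$$
E_k\ge\beta_{km}(\sigma v_k-v\sigma_k)-v\sigma\beta_{km}^2\ge-v\tau_k\beta_{km},
$$

which proves the claim.

For every column $l$, define

$$
y_l=\sum_{k\ne i}\tau_k\,\Re\,U_{kl},\qquad \Delta_l=Na_l-1-y_l.
$$

Combining (13) and (15),

$$
F(\mathbf U^{(m)})-F(\mathbf U)\ge\frac{v\,\Delta_m}{1+a_m}\qquad(m\in B). \tag{16}
$$

### D. Choice of the Column

Row $i$ is orthogonal to the other rows, so $\sum_la_ly_l=0$. Also $\sum_la_l(Na_l-1)=N-N=0$. Consequently,

$$
\sum_la_l\Delta_l=0. \tag{17}
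$$

We show that the terms with $l\notin B$ have a negative sum. For $l=1$, we have $y_1\ge0$, so (9) gives $\Delta_1<0$. Recall that $a_1=v>0$.

Now let $l\notin B$ with $l\ne1$, and let $m\in B$. Columns $l$ and $m$, regarded as vectors in $\mathbb R^{2n}$, are orthonormal. Their coordinatewise products therefore sum to zero and have total magnitude at most one. The negative products have total magnitude at most $1/2$, and in particular

$$
\sum_k(\Re\,U_{km})^+(\Re\,U_{kl})^-\le\frac12.
$$

By the definition of $\tau_k$, it follows that

$$
-y_l\le\sum_{k\ne i}\tau_k(\Re\,U_{kl})^-\le\frac\sigma2\sum_{m\in B}\frac1{1+a_m}. \tag{18}
$$

There are two cases.

1) *$|B|\le2$.* One index in $B$ has $a_m\ge1/N>1/2$. The other, if present, has $a_m\ge1/4$. Hence (18) gives

$$
-y_l\le\frac\sigma2\Bigl(\frac23+\frac45\Bigr)<\frac{3\sigma}4.
$$

On the other hand, $a_l<N/4$, so

$$
1-Na_l>1-\frac{N^2}4=\frac{\sigma(2+N)}4\ge\frac{3\sigma}4.
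$$

2) *$|B|=3$.* Here (18) gives $-y_l\le3\sigma/2$. The entries indexed by $B$ sum to at least $1/N+N/2$, so $a_l\le N/2-1/N$. Therefore

$$
1-Na_l\ge2-\frac{N^2}2=\frac{\sigma(2+N)}2\ge\frac{3\sigma}2.
$$

In both cases $\Delta_l\le0$. By (17), some $m\in B$ has $\Delta_m>0$. For this $m$, (16) shows that $\mathbf U^{(m)}$ is a smaller counterexample, a contradiction.

This proves (3) and its equality case. Inequality (4) follows from $2-N_k\ge2-\|\mathbf U\|_\infty$ and $\mathbf U^{-1}=\mathbf U^H$. ∎

## APPENDIX II
## PROOF OF LEMMA 1

Index the rows and columns by the vertices of the complete $d$-ary tree of depth $r$, with the root first. Start from the identity matrix and process the edges in breadth-first order. When the edge from a parent $k$ to a child $k'$ is reached, row $k'$ is still $\mathbf e_{k'}^T$. If the current row $k$ is $\mathbf g$, replace these two rows by

$$
\gamma\,\mathbf g-\alpha\,\mathbf e_{k'}^T\qquad\text{and}\qquad\alpha\,\mathbf g+\gamma\,\mathbf e_{k'}^T,
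$$

respectively. We say that this step *activates* $k'$. The root is active from the start. Each step is a plane rotation, so the final matrix $\mathbf V(\alpha)$ is orthogonal, continuous in $\alpha$, and equal to $\mathbf I$ at $\alpha=0$.

We check by induction on the steps that all row sums stay at most $t$. On activation, a row has sum at most $1+\alpha t$. It is subsequently modified at most $d$ times, and each modification increases its sum by at most $\alpha$. Its sum therefore never exceeds $1+\alpha(t+d)\le t$.

The entries of the first column stay nonnegative. If a row has first entry $x$ on activation, that entry never falls below $\gamma^dx$. Each of its children is therefore activated with first entry at least $\alpha\gamma^dx$. It follows that the activation values at depth $h$ sum to at least $\rho^h$, and the final values at that depth sum to at least $\gamma^d\rho^h$. Summing over $h=0,\dots,r$ proves (5). ∎
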